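# Small Steps Suffice for Optimal Sequential Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical $T^{2/3}$ bound for sequential calibration has recently been improved by forecasters that return to earlier forecast values to cancel their errors. We study what remains possible when consecutive forecasts must be close. If the forecast may change by at most $T^{-\beta}$ per round, we show that the minimax calibration error is $T^{f(\beta)+o(1)}$, where $f(\beta)=\max\{\alpha,\frac12+\kappa\beta,\beta\}$, for every $\beta\in[0,1]$. The constants $\alpha$ and $\kappa$ are defined by a single combinatorial problem, and we bound both numerically. In particular, the optimal unconstrained exponent is attainable with steps of size $T^{-1/4}$, but not with steps of size $T^{-1/2}$. With steps of size $T^{-1/3}$, as in classical grid forecasters, the error can be reduced to $O(T^{0.66})$.

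## 1 Introduction

In the sequential calibration problem of Foster and Vohra (1998), at each round $t=1,\dots,T$ a forecaster draws a forecast $p_t\in[0,1]$ and an adversary chooses an outcome $y_t\in\{0,1\}$. The adversary knows the forecaster's strategy and the entire past, but not the current draw. The bias at a value $q$ and the calibration error are
$$
B_t(q)=\sum_{\tau\le t:\ p_\tau=q}(y_\tau-q),\qquad \mathrm{Cal}_T=\sum_q|B_T(q)|.
$$

This criterion places no restriction on how the forecasts evolve. Yet a probability that swings widely from one day to the next is hard to act on. We therefore impose a *speed limit* $a\in(0,1]$:
$$
|p_t-p_{t-1}|\le a\quad\text{for all }t,\tag{SL}
$$
where $p_t=1/2$ for $t\le0$. More generally, a limit of order $k$ requires $|\Delta^kp_t|\le a$, where $\Delta p_t=p_t-p_{t-1}$. We write $\mathcal E_k(T,a)$ for the minimax value of $\mathbb E[\mathrm{Cal}_T]$ under this limit. The unconstrained problem is $\mathcal E_1(T,1)$.

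The forecaster of Foster (1999) randomizes between adjacent grid points, and it can be run so that it moves one grid step at a time. Its error is of order $\sqrt{T/a}+aT$ on a grid of spacing $a$, which is never below $T^{2/3}$. It is not clear that one can do better under (SL). The known improvements cancel old biases by revisiting old forecast values. A speed limit reveals each forecast to within $a$, so the adversary sees such a visit coming.

We determine the optimal tradeoff between speed and error, up to subpolynomial factors. For all $\beta\in[0,1]$,
$$
\mathcal E_1(T,T^{-\beta})=T^{\max\{\alpha,\ 1/2+\kappa\beta,\ \beta\}+o(1)}.
$$
Each of the three terms dominates on a nonempty interval. The first interval contains $[0,1/4]$, so a polynomially small speed limit costs nothing in the exponent. We characterize $\alpha$ and $\kappa$ variationally, but do not obtain them in closed form.

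**Contributions summary.** Our results are organized as follows.

- We define $\alpha$ and $\kappa$ through a survival problem for random sequences, and bound both (Section 2).
- We give a forecaster that obeys (SL), randomizes between two values per round, and has error $\tilde O(T^\alpha+\sqrt T a^{-\kappa}+1/a)$ (Section 3).
- We prove a matching lower bound for each term (Section 4).
- We locate the two transitions. Up to the second one, limiting only higher-order differences gives the same exponent (Section 5).

**Related work.** Qiao and Valiant (2021) introduced the sign-preservation game and used it to prove an $\Omega(T^{0.528})$ lower bound. We borrow their ideas of composing game strategies and of simulating each move by a phase of coin flips.

The closest earlier work is Dagan et al. (2025). They allowed cells to be reused, proved an $O(T^{2/3-\varepsilon})$ upper bound, and raised the lower bound to $\Omega(T^{0.543})$. Our survival problem is a probabilistic version of their game. Running copies of the game at many scales, assigning signs recursively, and using random ternary trees for lower bounds are also ideas from their paper.

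Later work gives an efficient forecaster (Zhang, 2026) and an explicit exponent below $2/3$ (Dai and Fishelson, 2026). The preprint *Optimal Sequential Calibration* (2026) addresses the optimal unconstrained rate, so we claim no novelty for the endpoint $\beta=0$. These papers study the unconstrained problem, and our proofs do not rely on their theorems.

Randomizing only among nearby values goes back to Foster (1999), Kakade and Foster (2008), and Foster and Hart (2021). Our pointer follows a sign change in the biases, as in Foster's scheme. Mannor et al. (2007) study slowly moving tracking forecasts under a weaker notion of calibration. We are not aware of an earlier bound below $T^{2/3}$ under a polynomially small speed limit.

## 2 Survival of random picks

### 2.1 Preliminaries

Let $c_1,\dots,c_S$ be a sequence of *picks* from the cells $\{1,\dots,N\}$. Define
$$
I_m^+=\mathbb 1\{c_j>c_m\text{ for all }j>m\},\qquad I_m^-=\mathbb 1\{c_j<c_m\text{ for all }j>m\}.
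$$
Both equal one for the last pick. In our application, a pick is a place where the forecaster lingers. Positive bias left there survives if all later activity is to its right, and negative bias survives if all later activity is to its left.

**Definition 2.1.** An *$(N,s)$-process* is a random sequence $(c_1,\omega_1),\dots,(c_S,\omega_S)$ with finitely many possible values and $0\le S\le s$. Here $c_m\in\{1,\dots,N\}$, and $\omega_m$ is optional side information. Let $P_m^\pm$ be the conditional probability that $I_m^\pm=1$, given $S\ge m$ and the first $m$ pairs. The *value* of the process is
$$
\mathbb E\sum_{m=1}^S\sqrt{P_m^+P_m^-}.
$$
Let $M(N,s)$ be the supremum of the values of all $(N,s)$-processes.

Proofs are deferred to the appendices.

**Lemma 2.2.** *Let $\lambda=\log_2(13/8)$. Then:*

1. *$1\le M(N,s)\le\min\{N,s\}$;*
2. *$M(NN',ss')\ge M(N,s)\,M(N',s')$;*
3. *$M(N,s)\le N^{\lambda/8}s^{7/8}$.*

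### 2.2 Two exponents

With suprema over integers $N\ge2$ and $s\ge1$, define
$$
\alpha=\sup\frac{\log\big(N\,M(N,s)\big)}{\log(N^2s)},\qquad
\kappa=\sup\frac{\log\big(M(N,s)/\sqrt s\big)}{\log N}.
$$
These are the smallest constants for which we always have
$$
N\,M(N,s)\le(N^2s)^\alpha\quad\text{and}\quad M(N,s)\le N^\kappa\sqrt s.\tag{1}
$$

**Proposition 2.3.** *We have $0.1\le\kappa\le0.479$, $\alpha\le0.658$, and*
$$
\frac{\kappa}{4-2\kappa}\le\alpha-\frac12\le\frac{\kappa}{2+2\kappa}.
$$

The next two lemmas put $M$ in the forms needed by the forecaster and the adversary, respectively.

**Lemma 2.4.** *For $s\le T$, there is an online rule $\rho_m=\rho(c_1,\dots,c_m)\in[1/T,T]$ such that every sequence of at most $s$ picks from $N$ cells satisfies*
$$
\sum_m\big(\rho_mI_m^++\rho_m^{-1}I_m^-\big)\le3M(N,s).
$$

**Lemma 2.5.** *Suppose an $(N,s)$-process has value $V\ge1$. Then there are an $(N^2,s^2)$-process and a number $\pi>0$ such that all its picks have $P_m^\pm\ge\pi$, and its length $S$ satisfies*
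$$
\pi\,\mathbb E S\ge\frac{V^2}{16\lceil\log_2(4s^2)\rceil^4}.
$$

## 3 A slowly moving forecaster

The forecaster keeps a pointer, with essentially positive biases on its left and essentially negative biases on its right. The pointer passes a value only after the bias there has changed sign, so moving it erases old bias.

New bias arises while the pointer lingers. Ordinary hedging for $n$ rounds leaves about $\sqrt n$ on each side. Our hedge instead leaves about $\rho\sqrt n$ on the left and $\sqrt n/\rho$ on the right, for any chosen $\rho$. Lemma 2.4 chooses these ratios so that little bias survives.

### 3.1 Episodes and epochs

Fix $k$, $a$, and $T\ge2$. Let $\ell_0\ge1$ be the smallest integer with $2^{-\ell_0}\le2^{1-k}a$, and set $\ell_1=\max\{\ell_0,\lceil\log_4T\rceil\}$. A *level-$\ell$ cell* is a closed dyadic interval of length $2^{-\ell}$.

Forecasts are multiples of $2^{-\ell_1}$, which we call grid points. The pointer $z_t$ is the midpoint of a level-$\ell_1$ cell, and its *neighbors* are the endpoints of that cell. It starts with $1/2$ as a neighbor and passes at most one grid point per round.

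Many short visits to one cell must be treated together. Fix a level, and let $C_t$ be the cell at that level containing $z_t$.

- Round $t$ has *type L* if the pointer most recently entered $C_t$ from the left, or has never been in another cell. Its *anchor* $\sigma_t$ is the last earlier round at which the pointer was to the right of $C_t$, or $0$ if there is none.
- Otherwise it has *type R*. Its anchor is the last earlier round at which the pointer was to the left of $C_t$, or $0$ if there is none.

The *class* of the round consists of its type and $\lfloor\log_2(t-\sigma_t)\rfloor$. There are $O(\log T)$ classes. An *episode* is a maximal set of rounds with the same cell, class, and anchor. Its rounds need not be consecutive.

**Lemma 3.1.** *Episodes of the same level and class do not interleave. Suppose $E$ precedes $E'$, and their cells are $C$ and $C'$. If $C'\le C$, then the pointer is to the left of $C$ at some round after $E$ ends. If $C'\ge C$, then it is to the right of $C$ at some round after $E$ ends.*

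For each level $\ell$, class, and integer $i\ge0$, list the episodes that reach $2^i$ rounds. There are at most $\lfloor T/2^i\rfloor$ of them. Apply Lemma 2.4 to their cells, with $N=2^\ell$ and $s=\lfloor T/2^i\rfloor$. This gives an episode $E$ a ratio $\rho(E,i)$ at the start of its $2^i$th round.

The *active level* at round $t$ is the smallest $\ell\ge\ell_0$ whose current episode has at most $4^\ell$ rounds so far, counting round $t$. It is at most $\ell_1$. We group rounds into *epochs*, each with a cell, a capacity $n$, and a ratio $\rho$.

- Suppose the active level is $\ell_0$, and the round's position in its episode $E$ lies in $[2^i,2^{i+1})$. Its epoch is $(E,i)$, with the cell of $E$, capacity $n=2^i$, and ratio $\rho(E,i)$.
- Suppose the active level is $\ell>\ell_0$, and the current episodes at levels $\ell-1$ and $\ell$ are $E$ and $E'$. Its epoch is $(E,E')$, with the cell of $E'$, capacity $n=4^\ell$, and ratio $\rho(E,2\ell-2)$. This ratio is available because $E$ already has more than $4^{\ell-1}$ rounds.

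Every epoch has at most $n$ rounds, and its cell has length at most $n^{-1/2}$. We associate with it
$$
u=1+\rho\sqrt n,\qquad v=1+\sqrt n/\rho,\qquad \psi(x)=ue^{x/u}+ve^{-x/v}.
$$
The function $\psi$ is convex and is minimized at zero.

### 3.2 The algorithm

Each epoch stores two *ledgers* $L,R\ge0$, initially zero, and two grid points $q_L,q_R$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

> **Algorithm 1.** For $t=1,\dots,T$, using the variables of the current epoch:
>
> 1. If $L=0$, set $q_L$ to the pointer's left neighbor. If $R=0$, set $q_R$ to its right neighbor.
> 2. Forecast $q_L$ or $q_R$ with probabilities $w_L,w_R$ satisfying $w_L\psi'(L)+w_R\psi'(-R)=0$.
> 3. Observe $y_t$, and add $r=y_t-p_t$ to $B(p_t)$. If $p_t=q_L$, set $L\leftarrow(L+r)^+$. Otherwise set $R\leftarrow(R-r)^+$.
> 4. For every epoch created so far, set $L\leftarrow\min\{L,B(q_L)^+\}$ and $R\leftarrow\min\{R,B(q_R)^-\}$.
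> 5. If $p_t$ is the left neighbor and $B(p_t)<0$, move the pointer left past $p_t$. If $p_t$ is the right neighbor and $B(p_t)>0$, move it right past $p_t$.

Step 2 is possible because $\psi'(L)\ge0\ge\psi'(-R)$.

**Lemma 3.2.** *Algorithm 1 has the following properties.*

1. *It satisfies $|\Delta^kp_t|\le a$ for all $t$.*
2. *If the pointer is to the left of an epoch's cell after that epoch's last round, then the epoch has $L=0$ from then on. The same holds for the right side and $R$.*
3. *$\mathrm{Cal}_T\le2(2^{\ell_1}+1)+\sum_e(L_e+R_e)$, summing the final ledgers over all epochs.*

**Lemma 3.3.** *There is $\Lambda=O(\log T)$ such that, with probability at least $1-1/T$, every epoch satisfies $L\le\Lambda u$ and $R\le\Lambda v$ at all times.*

### 3.3 Main upper bound

**Proposition 3.4.** *For fixed $k$, all $a\in(0,1]$, and every adversary, Algorithm 1 satisfies*
$$
\mathbb E[\mathrm{Cal}_T]=O\Big(\big(T^\alpha+\sqrt T\,a^{-\kappa}+a^{-1}\big)\log^4T\Big).
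$$

The term $\sqrt T a^{-\kappa}$ comes from level $\ell_0$, whose resolution is forced by the speed limit. The finer levels contribute $T^\alpha$.

## 4 Lower bounds

The adversary simulates each pick by a phase of about $b^2$ rounds, which creates bias of order $b$. Against an arbitrary forecaster, our argument needs $b\ge N$. A speed limit removes this requirement, because the adversary then knows where the next forecast will fall.

**Proposition 4.1.** *Consider an $(N,s)$-process in which all picks have $P_m^\pm\ge\pi$. Let $b\ge1$ be an integer with $1152\,b^2s\le T$. Suppose that either*

1. *$b\ge N$, or*
2. *given the past, each forecast lies in an interval of length less than $1/(4N)$.*

*Then some adversary forces $\mathbb E[\mathrm{Cal}_T]\ge b\,(\pi\,\mathbb ES/3-1)$.*

A limit of any order implies the second condition when $a<1/(8N)$. Indeed, $p_t$ then lies within $a$ of a function of the previous $k$ forecasts.

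**Corollary 4.2.** *Fix $k\ge1$ and $\beta\in[0,1]$. Then*
$$
\mathcal E_k(T,T^{-\beta})\ge T^{\alpha-o(1)},\qquad
\mathcal E_k(T,T^{-\beta})\ge T^{1/2+\kappa\min\{\beta,\,1/(2-2\kappa)\}-o(1)}.
$$
*Moreover, $\mathcal E_1(T,T^{-\beta})=\Omega(T^\beta)$.*

## 5 Calibration–speed Pareto frontier

Define $\beta_1=(\alpha-\frac12)/\kappa$ and $\beta_2=1/(2-2\kappa)$. Proposition 2.3 gives
$$
0.26<\beta_1<0.46,\qquad0.55<\beta_2<0.96.
$$
Combining Proposition 3.4 with Corollary 4.2 yields our main result.

**Theorem 5.1.** *For every $\beta\in[0,1]$,*
$$
\lim_{T\to\infty}\frac{\log\mathcal E_1(T,T^{-\beta})}{\log T}=
\begin{cases}
\alpha,&0\le\beta\le\beta_1,\\
\frac12+\kappa\beta,&\beta_1\le\beta\le\beta_2,\\
\beta,&\beta_2\le\beta\le1.
\end{cases}
$$
*For $\beta\le\beta_2$, the same limit holds for $\mathcal E_k$, for every fixed $k$.*

Several consequences do not require the exact values of the constants.

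- **Steps of size $T^{-1/4}$ are free.** They allow the optimal unconstrained exponent, with total forecast movement at most $T^{3/4}$.
- **The classical rate is suboptimal at the classical speed.** Steps of size $T^{-1/3}$ allow error $O(T^{0.66})$, since $\max\{\alpha,\frac12+\frac\kappa3\}<0.66$.
- **Steps of size $T^{-1/2}$ have a polynomial cost.** They force the exponent $(1+\kappa)/2$, which exceeds $\alpha$.
- **Up to $\beta_2$, the cost is due to predictability.** The lower bound holds even for forecasters that jump freely, provided each round's randomization is confined to an interval of length $O(T^{-\beta})$.

## 6 Discussion

We determined how the minimax calibration exponent depends on the allowed movement of the forecasts. The cancellation of old biases that improves on $T^{2/3}$ can be carried out by a pointer that moves only locally.

Several questions remain. The exact values of $\alpha$ and $\kappa$ are not computed here, and our numerical bounds are probably loose. The rule in Lemma 2.4 comes from a minimax argument, so we make no claim of computational efficiency. For $k\ge2$ and $\beta>\beta_2$, our bounds do not match. Finally, the speed-dependent bound in Proposition 4.1 uses an adaptive adversary and a limit on every step. Oblivious outcomes, or a budget on total movement, may give different frontiers.

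---

## A Proofs for Section 2 and related results

### A.1 Operations on processes

We use three operations. In each, the side information records everything revealed so far.

- *Thinning* keeps or deletes each pick according to the information available at that pick. The probabilities $P^\pm$ of the kept picks can only increase.
- *Mirroring* reverses the order of the cells, which exchanges $P^+$ and $P^-$.
- *Composition* replaces each cell of an outer process by a block of cells. Each outer pick is replaced by an independent copy of an inner process in that block.

A composed pick survives on a given side whenever both the outer pick and the inner pick do. These two events are conditionally independent, so $P^\pm\ge P^\pm_{\rm out}P^\pm_{\rm in}$.

### A.2 An online sign rule

A *sign rule* assigns $+$ or $-$ to each pick when it arrives. A plus is *alive* while all later picks are strictly to its right. A minus is alive while all later picks are strictly to its left. The following recursion is a variant of the approach of Dagan et al. (2025).

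**Lemma A.1.** *Let $K_d=2(13/8)^d-1$. For all $x,y>0$, there is a sign rule on $2^d$ cells such that, after any number $m$ of picks, the numbers $n^\pm$ of live signs satisfy*
$$
xn^++yn^-\le m+K_d(xy)^4.
$$

*Proof.* If $x\le1$, always use $+$. If $y\le1$, always use $-$. So assume $x,y>1$. For $d=0$, at most one sign is alive, and the claim holds.

For the step from $d$ to $d+1$, put $G=K_d(xy)^4$. In the first stage, run the rule for $(x,y/2)$ on the left half and the rule for $(x/2,y)$ on the right half. Let $n_1^\pm$ and $n_2^\pm$ count their signs that are alive in the full sequence. Such signs are also alive in the respective subsequences.

Suppose the latest pick is in the left half; the other case is symmetric. Then $n_2^+=0$, and the two inductive guarantees give
$$
xn_1^++\tfrac y2n_1^-+yn_2^-\le m+G/8.\tag{2}
$$
End the stage as soon as $yn_1^-\ge G$, or symmetrically $xn_2^+\ge G$. Throughout the stage, $yn_1^-\le G+(xy)^4$. Hence the weighted number of live signs is at most $m+5G/8+(xy)^4/2$.

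Say the stage ends in the left half, after $m'$ picks. Start fresh rules for $(x,y)$ in both halves. While the picks remain in the left half, only one fresh rule is used, so the total is at most $m+13G/8+(xy)^4/2$.

Once a pick occurs in the right half, the signs counted by $n_1^-$ are dead. By (2) and the stopping condition, the other first-stage signs weigh at most $m'-3G/8$. The fresh rules add at most $m-m'+2G$, for a total of $m+13G/8$.

Since $K_{d+1}\ge\frac{13}8K_d+\frac12$, the induction is complete. ∎

### A.3 Proof of Lemma 2.2

A single pick has value one, and clearly $M\le s$. Only the last pick at a cell can survive, so
$$
\sum_m(I_m^++I_m^-)\le2N.\tag{3}
$$
With $\sqrt{P^+P^-}\le(P^++P^-)/2$, this gives $M\le N$. Part 2 follows by composition.

For part 3, let $K=K_{\lceil\log_2N\rceil}\le4N^\lambda$. For integers $i,j\ge0$, let $\nu_{ij}$ be the expected number of picks with
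$$
P^+\in(2^{-i-1},2^{-i}],\qquad P^-\in(2^{-j-1},2^{-j}].
$$
Apply Lemma A.1 to these picks, with $x=2^{i+2}$ and $y=2^{j+2}$. Whichever sign a pick receives, its conditional expected contribution to the final value of $xn^++yn^-$ is at least two. Thus $2\nu_{ij}\le\nu_{ij}+K(xy)^4$, that is, $\nu_{ij}\le2^{16}K2^{4(i+j)}$.

Suppose $s>K$, and set $h=\lceil\frac14\log_2(s/K)\rceil$. Splitting according to whether $i+j<h$, the value of the process is at most
$$
O(Kh\,2^{7h/2})+s\,2^{-h/2}=O\big(K^{1/8}s^{7/8}\log(2s)\big).
$$
For $s\le K$, the same bound follows from $M\le s$. By part 2,
$$
M(N,s)^d\le M(N^d,s^d)=O\big((N^{\lambda/8}s^{7/8})^d\log(2s^d)\big).
$$
Take $d$th roots and let $d\to\infty$. ∎

### A.4 Proof of Proposition 2.3

Write $s=N^\sigma$, $M(N,s)=N^\mu$, and $\eta=\mu-\sigma/2$. Then
$$
\kappa=\sup\eta,\qquad\alpha=\sup\frac{1+\mu}{2+\sigma}=\frac12+\sup\frac\eta{2+\sigma}.
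$$
Lemma 2.2 gives $\mu\le\min\{1,(\lambda+7\sigma)/8\}$. Under this bound, both expressions are largest at $\sigma_0=(8-\lambda)/7=1.0427\ldots$. Therefore $\kappa\le1-\sigma_0/2<0.479$ and $\alpha\le2/(2+\sigma_0)<0.658$.

For the lower bound on $\kappa$, consider the three-cell process that picks cell 2, and then cell 1 or 3 uniformly. Its two picks have $P^\pm=1/2$ and $P^\pm=1$. Compose $d$ copies, and keep the $\binom dj$ picks that use the first pick at exactly $j$ levels. These have $P^\pm\ge2^{-j}$, so (1) gives
$$
9^{\kappa d}\ge\max_j\binom dj4^{-j}\ge\frac{(5/4)^d}{d+1}.
$$
Hence $\kappa\ge\log_9(5/4)>0.1$.

Finally, $\mu\le\min\{1,\sigma\}$ implies $2\eta\le\sigma\le2-2\eta$. For $\eta>0$, it follows that
$$
\frac\eta{4-2\eta}\le\frac\eta{2+\sigma}\le\frac\eta{2+2\eta}.
$$
Both outer expressions increase with $\eta$, so taking suprema finishes the proof. ∎

### A.5 Proof of Lemma 2.4

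A rule assigns a number in $[1/T,T]$ to each of finitely many prefixes. The rules thus form a compact convex set, and the cost on each sequence is convex and continuous in the rule. By the minimax theorem, it suffices to bound the expected cost against each known distribution over sequences.

Given such a distribution, let $\rho_m$ be $\sqrt{P_m^-/P_m^+}$ clipped to $[1/T,T]$, or one if both probabilities vanish. Then
$$
\rho_mP_m^++\rho_m^{-1}P_m^-\le2\sqrt{P_m^+P_m^-}+1/T.
$$
The expected cost is at most $2M(N,s)+1\le3M(N,s)$. ∎

### A.6 Proof of Lemma 2.5

Let $J=\lceil\log_2(4s^2)\rceil$. Picks with $\min\{P^+,P^-\}\le1/(4s^2)$ contribute at most $1/2\le V/2$ to the value. The others lie in $J^2$ dyadic boxes of the form $P^+\in(x,2x]$, $P^-\in(y,2y]$. For one box, the expected number $\nu$ of picks therefore satisfies $2\nu\sqrt{xy}\ge V/(2J^2)$.

Thin the process to that box, and compose the result with its mirror image. Every pick now has $P^\pm\ge xy$, and the expected length is $\nu^2$. Take $\pi=xy$. ∎

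## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

By symmetry, consider the class of type L with $t-\sigma_t\in[2^j,2^{j+1})$. Let $t_1<t_3$ belong to an episode $E$ with cell $C$ and anchor $\sigma$. Then $t_3-t_1<2^j$, and the pointer is never to the right of $C$ during $(\sigma,t_3]$.

Let $t_2\in(t_1,t_3)$ have the same class. If $C_{t_2}<C$, then $\sigma_{t_2}\ge t_1$. This gives $t_2-\sigma_{t_2}<2^j$, a contradiction. Thus $C_{t_2}=C$, its anchor is $\sigma$, and $t_2\in E$. So episodes do not interleave.

The remaining claims are immediate when $C'\ne C$. If $C'=C$, the anchor of $E'$ differs from $\sigma$, so it comes after the end of $E$. At that anchor, the pointer is to the right of $C$. Since $E'$ has type L, the pointer is also to the left of $C$ at some round between that anchor and the start of $E'$. ∎

### B.2 Proof of Lemma 3.2

An epoch's points $q_L,q_R$ lie in its cell. Hence $p_t$ lies in the level-$\ell_0$ cell containing $z_t$. If the pointer changes cells, then $p_t$ is their common endpoint. Thus $|\Delta p_t|\le2^{-\ell_0}$ for all $t$, and $|\Delta^kp_t|\le2^{k-1}2^{-\ell_0}\le a$.

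We claim that the following statements, and their mirror images, hold between rounds. Here $z$ is the pointer.

- **(a)** If an epoch has $L>0$, then $q_L<z$.
- **(b)** If $q<z$, then $B(q)\ge-1$.
- **(c)** Every grid point satisfies $B(q)\le2+\sum_{e:\,q_L(e)=q}L_e$.

All hold initially, and we check that a round preserves them. By (a) and its mirror image, the current epoch has $q_L<z<q_R$ after Step 1. Also, $q_L$ changes only when $L=0$.

For (a), the pointer moves left past $q$ only if $B(q)<0$. Step 4 has then zeroed every $L$ with $q_L=q$.

For (b), a point joins the left side with positive bias. If a play makes the left neighbor's bias negative, that point leaves the left side. Any other point on the left is played only when $B(q)\ge L>0$, so its new bias is at least $-1$.

For (c), points on the right have bias at most one, by the mirror image of (b). A point therefore has bias at most two when it joins the left side. Each subsequent play there changes its bias by $r$ and a corresponding ledger by at least $r$. If Step 4 reduces such a ledger, it becomes $B(q)^+$, which alone implies (c).

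Part 2 follows from (a), since ledgers never increase after their epoch's last round. Summing (c) and its mirror image proves part 3. ∎

### B.3 Proof of Lemma 3.3

Fix an epoch and let $\Phi=\psi(L)+\psi(-R)$. The truncations in Steps 3 and 4 can only decrease $\Phi$. In a round of this epoch, Step 2 says that the two quantities
$$
U=w_Le^{L/u}+w_Re^{-R/u},\qquad U'=w_Le^{-L/v}+w_Re^{R/v}
$$
are equal. Since $uU\le\Phi$ and $vU'\le\Phi$, we have $U\le\Phi/\max\{u,v\}$.

Because $u,v\ge1$ and $|r|\le1$, the inequality $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$ gives
$$
\psi(x+r)\le\psi(x)+r\psi'(x)+e^{x/u}/u+e^{-x/v}/v.
$$
Condition on the past and on $y_t$, which does not change the law of $p_t$. The expected first-order term is
$$
w_L\psi'(L)(y_t-q_L)+w_R\psi'(-R)(y_t-q_R)=w_L\psi'(L)(q_R-q_L)\le U/\sqrt n.
$$
Using $uv\ge n$, the expected increase of $\Phi$ is thus at most
$$
U\Big(\frac1{\sqrt n}+\frac1u+\frac1v\Big)\le\frac{3\Phi}n.
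$$

It follows that $(1+3/n)^{-j}\Phi$ is a nonnegative supermartingale, where $j\le n$ counts the epoch's completed rounds. It starts at $2(u+v)$. By the maximal inequality, conditionally on the history at the epoch's creation,
$$
\mathbb P\big(\sup\Phi>2e^3(u+v)T^2\big)\le T^{-2}.
$$
Now $\Phi\ge\max\{e^{L/u},e^{R/v}\}$, and $u,v=O(T^{3/2})$ since $n\le4T$. A union bound over the at most $T$ epochs, in order of creation, proves the lemma. ∎

### B.4 Proof of Proposition 3.4

The failure event in Lemma 3.3 contributes at most one to the expected error. Also, $2^{\ell_0}=O(1/a)$ and $2^{\ell_1}=O(1/a+\sqrt T)$. By Lemmas 3.2 and 3.3, it remains to bound
$$
\sum_e\big(u_e\mathbb 1\{L_e>0\}+v_e\mathbb 1\{R_e>0\}\big).\tag{4}
$$

Consider one list from Section 3.1, with parameters $(N,s)$, and an epoch that uses the ratio of its $m$th episode. The epoch's rounds and cell are contained in those of that episode. By Lemmas 3.1 and 3.2, its final ledger $L$ vanishes unless $I_m^+=1$, and $R$ vanishes unless $I_m^-=1$. By (3) and Lemma 2.4, one epoch of capacity $n$ for each listed episode contributes in total at most
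$$
2N+3\sqrt n\,M(N,s).\tag{5}
$$

*Active level $\ell_0$.* There are $O(\log^2T)$ lists, each with at most one such epoch per episode. Here $N=2^{\ell_0}$ and $ns\le T$. By (1), the quantity (5) is at most $2N+3N^\kappa\sqrt T$.

*Active levels $\ell>\ell_0$.* Over all these levels, $O(\log^2T)$ lists are used. They have $N=2^{\ell-1}\le\sqrt T$, $n=4N^2$, and $N^2s\le T$. By (1), the quantity (5) is at most $8T^\alpha$.

In this case, a listed episode $E$ may give rise to many epochs $(E,E')$. However, $E'$ has one of two cells and one of $O(\log T)$ classes. Among episodes with the same cell and class, Lemmas 3.1 and 3.2 show that only the last can have a nonzero final ledger. So only $O(\log T)$ epochs per listed episode contribute.

Altogether, (4) is $O\big((T^\alpha+\sqrt Ta^{-\kappa}+1/a)\log^3T\big)$. Multiplying by $\Lambda$ completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

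**The adversary.** Split $[1/4,3/4)$ into $N$ equal half-open *zones*, and sample the process privately. Phase $m$ uses zone $c_m$, whose midpoint we denote by $\theta$.

- In case 1, draw $y_t\sim\mathrm{Bernoulli}(\theta)$ independently.
- In case 2, set $y_t=1$ exactly when $\mathbb P(p_t\le\theta\mid\text{past})\ge1/2$.

The *zone mass* is $Z=\sum_{q\in\text{zone}}|B(q)|$. A phase ends as soon as $Z\ge b$, possibly immediately, or after $n=1152b^2$ rounds. All phases finish by time $T$. Afterward, the adversary continues with the last phase's rule, or plays arbitrarily if $S=0$.

Let $g(q)=1$ for $q\le\theta$ and $g(q)=-1$ otherwise. A round is *inside* if $p_t$ lies in the current zone, and *outside* otherwise. For any outside value $q$,
$$
\mathbb E\big[g(q)(y_t-q)\mid\text{past},\,p_t=q\big]\ge\frac1{4b}.\tag{6}
$$
In case 1, the left side is $|\theta-q|\ge1/(4N)$. In case 2, if an outside value is possible, then all possible forecasts lie on one side of $\theta$. Then $g(p_t)(y_t-p_t)\ge1/4$ surely.

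Define the aligned and misaligned outside masses by
$$
H=\sum_{q\notin\text{zone}}\big(g(q)B(q)\big)^+,\qquad W=\sum_{q\notin\text{zone}}\big(g(q)B(q)\big)^-.
$$
By (6) and Jensen's inequality, each summand of $H$ is a submartingale during a phase. Let $\Delta H_m,\Delta W_m,\Delta Z_m$ be the changes over phase $m$, and let $Z_m$ be its final zone mass. Put
$$
Q=\mathbb E\sum_{m=1}^S\big(\Delta H_m+\min\{Z_m,b\}\big).
$$
We first show that $Q\ge b\,\mathbb ES/3$, and then that $\mathbb E[\mathrm{Cal}_T]\ge\pi Q-b$.

**Inside rounds.** Within a phase of positive length, let $X$ be the running sum of $g(p_t)(y_t-p_t)$ over inside rounds. We claim that $X$ is a submartingale. Write
$$
g(p_t)(y_t-p_t)=g(p_t)(y_t-\theta)+|\theta-p_t|.
$$
In case 1, the first term has mean zero given $p_t$. In case 2, if all possible forecasts are inside, that term has nonnegative mean by the choice of $y_t$. Otherwise the increment of $X$ is surely nonnegative, as noted above. This proves the claim.

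Before the phase ends, $|X|$ is at most the initial zone mass plus the current zone mass, and so is below $2b$. At the end, $|X|\le3b$. Each inside round changes $X$ by at least $1/4$ in magnitude. The conditional expected increase of $(X+3b)^2$ is therefore at least $1/16$ times the probability of an inside round. Hence each phase has at most $16\cdot36b^2=n/2$ inside rounds in conditional expectation.

**Outside rounds.** The sum $\sum_m(\Delta H_m+\Delta W_m+\Delta Z_m)$ is the calibration error after the last phase, so it is nonnegative. Also, $\Delta Z_m\le2\min\{Z_m,b\}$, because a phase of positive length ends with $Z_m\le b+1$. By (6),
$$
\frac{\mathbb E[\#\text{outside rounds in phases}]}{4b}\le\mathbb E\sum_m(\Delta H_m-\Delta W_m)\le\mathbb E\sum_m(2\Delta H_m+\Delta Z_m)\le2Q.
$$
The expected number of phases with $Z_m\ge b$ is at most $Q/b$. Every other phase has $n$ rounds. Consequently,
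$$
n\,\mathbb ES\le nQ/b+(n/2)\,\mathbb ES+8bQ,
$$
which gives $Q\ge b\,\mathbb ES/3$.

**Survival.** Split $\min\{Z_m,b\}$ into parts $Z_m^+$ and $Z_m^-$, in proportion to the positive and negative bias in the zone. Split $\Delta H_m$ into the contribution $\Delta H_m^+$ from the left of the zone and $\Delta H_m^-$ from the right. Set $D_m^\pm=Z_m^\pm+\Delta H_m^\pm$.

Condition on the entire pick process. For a value $q$, call phase $m$ *protected* if $q$ lies to the left of all the zones $c_m,\dots,c_S$. From the start of its first protected phase until time $T$, the quantity $B(q)^+$ is a submartingale.

If $I_m^+=1$, then phase $m$ is protected for all values to the left of zone $c_m$. If also $m<S$, then protection for the values in that zone begins exactly when phase $m$ ends. Distinct phases with $I_m^+=1$ have distinct zones. Write each $B_T(q)^+$ as its value when protection begins plus its later increments, and argue symmetrically for negative biases. This gives
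$$
\mathbb E[\mathrm{Cal}_T\mid\text{process}]\ge\sum_{m=1}^S\Big(I_m^+\,\mathbb E[D_m^+\mid\text{process}]+I_m^-\,\mathbb E[D_m^-\mid\text{process}]\Big)-b,
$$
where subtracting $b$ removes the last phase's zone mass.

Each conditional expectation in the sum is nonnegative and depends only on the first $m$ picks. On averaging over the process, we may therefore replace $I_m^\pm$ by $P_m^\pm\ge\pi$. Thus $\mathbb E[\mathrm{Cal}_T]\ge\pi Q-b$. ∎

### C.2 Proof of Corollary 4.2

Fix an $(N,s)$-process of value $V>\sqrt s$. Composing $d$ copies and applying Lemma 2.5 gives an $(N^{2d},s^{2d})$-process with
$$
\pi\,\mathbb ES/3-1=\Omega(V^{2d}/d^4)\quad\text{as }d\to\infty.
$$
Implicit constants in this proof may depend on the fixed process.

For the first bound, choose the process so that $\alpha'=\log(NV)/\log(N^2s)>1/2$ is close to $\alpha$. Let $d$ be the largest integer with $1152(N^2s)^{2d}\le T$, and take $b=N^{2d}$. Case 1 of Proposition 4.1 gives error
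$$
\Omega\big((NV)^{2d}/d^4\big)=T^{\alpha'-o(1)}.
$$
Now let $\alpha'\to\alpha$.

For the other two bounds we may assume $\beta>0$, since $\alpha>1/2$. Choose the process so that $V=N^{\kappa'}\sqrt s$, with $\kappa'>0$ close to $\kappa$. Since $V\le N$, we have $s\le N^{2-2\kappa'}$. Let $d$ be the largest integer satisfying both $N^{2d}<T^\beta/8$ and $1152s^{2d}\le T$. Then
$$
N^{2d}=\Omega\big(T^{\min\{\beta,\,1/(2-2\kappa')\}}\big).
$$
Take $b=\lfloor\sqrt{T/(1152s^{2d})}\rfloor$. Case 2 of Proposition 4.1 gives error $\Omega(\sqrt T\,N^{2d\kappa'}/d^4)$. Letting $\kappa'\to\kappa$ proves the second bound.

Finally, let $k=1$ and $a=T^{-\beta}$, and take $y_t=1$ for all $t$. Since $p_t\le1/2+at$,
$$
\mathrm{Cal}_T=\sum_{t=1}^T(1-p_t)\ge\sum_{t=1}^T\big(\tfrac12-at\big)^+=\Omega(T^\beta).\qquad∎
$$
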